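# What Precausal States Determine: A Dichotomy for One-Step Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two histories of a stationary process lie in the same *precausal state* when they give the next symbol the same distribution. We ask what a finite set of precausal states, with its labeled transition probabilities, reveals about an ergodic process. Deterministic transitions are known to fix the law of the process. We prove that in every other case they reveal, up to isomorphism, only the entropy rate and a period. Every non-atomic ergodic system with that entropy and that periodic factor has a generator with exactly the given states, predictions and transition probabilities. We also show that the law of the one-step prediction can be any distribution on the simplex with the right mean entropy, other than a point mass. Thus a process with one precausal state is IID, while processes with two exhaust ergodic theory at finite entropy.

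**Keywords:** precausal states, weak prescience, hidden Markov models, generator theorems, joinings, tree codes

## 1. Introduction

The Causal-State Splitting Reconstruction algorithm (CSSR) of Shalizi, Shalizi and Crutchfield (2002) builds its model in two stages. It first groups histories by their *morph*, the distribution they assign to the next symbol. It then splits the groups until the transitions between them are deterministic. To analyze the first stage, its authors introduce the precausal states, which are the groups that exact probabilities would produce. The second stage rests on their proposition that states which predict one step optimally, and which update deterministically, predict the whole future optimally.

Between the two stages the algorithm holds a finite hidden Markov model. Its states are functions of the past, its one-step predictions are optimal, and it gives the correct entropy rate. How much does this model say about the process?

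If its transitions are deterministic, it says everything. One might expect a single ambiguous transition, perhaps a very rare one, to leave a small family of candidates. We show that it leaves every non-atomic ergodic system of the right entropy and period. The process may be Bernoulli, or have an irrational rotation as a factor, or be any of the non-Bernoulli Kolmogorov systems of that entropy.

Section 2 fixes definitions and disposes of the deterministic case. Section 3 states the theorems, illustrates them, and outlines the construction. Section 4 gives the proof. Section 5 compares the results with earlier work, and Section 6 lists open questions. The standard facts we use are stated in the appendix.

## 2. Precausal States and Their Machines

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process on an alphabet $\mathcal A$ of $k<\infty$ symbols. We write $X_{<t}$ for its history at time $t$, $X_s^t$ for $X_s\dots X_t$, and $h(X)$ for its entropy rate. Logarithms are natural and $\|\cdot\|$ is the $\ell^1$ norm. The morph at time $t$ is the random probability vector
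$$M_t=\mathrm P(X_t\in\cdot\mid X_{<t}).$$
The precausal states are the level sets of $M_0$. The *causal states* are the level sets of the conditional law of the entire future.

A *machine* $G$ consists of a finite set $\Sigma$ and nonnegative matrices $T^{(a)}$, $a\in\mathcal A$, indexed by $\Sigma$, whose sum is stochastic and irreducible. An *edge* is a triple $(i,a,j)$ with $T^{(a)}_{ij}>0$. Let $\pi$ be the stationary distribution and $d$ the period, and put
$$p_i(a)=\sum_jT^{(a)}_{ij},\qquad h_G=\sum_i\pi_iH(p_i).$$
The *run* of $G$ is the stationary chain $(R_t,Y_t)$ which, from $R_t=i$, emits $Y_t=a$ and moves to $R_{t+1}=j$ with probability $T^{(a)}_{ij}$. Its *output* is $Y$. Write $P_i$ for the law of $Y_0Y_1\dots$ given $R_0=i$.

**Definition 1 (Realization).** *A stationary process $X$ realizes $G$ if there is a measurable map $\eta$ from histories to $\Sigma$ such that $R_t=\eta(X_{<t})$ satisfies*
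$$M_0=p_{R_0}\ \text{ a.s.},\qquad \mathrm P(R_0=i,\ X_0=a,\ R_1=j)=\pi_iT^{(a)}_{ij}.$$

In the language of Shalizi et al., $\eta$ defines a weakly prescient set of states whose labeled transition probabilities are those of $G$. The sequence $\eta(X_{<t})$ need not be Markov.

**Definition 2 (Branching).** *The machine $G$ branches if it has edges $(i,a,j)$ and $(i,a,j')$ with $P_j\ne P_{j'}$.*

When the morphs $p_i$ are distinct, the cells of $\eta$ are exactly the precausal states. In that case $G$ branches if and only if it is nondeterministic, meaning that some state has two successors on one symbol.

### 2.1 Properties of Machines

The first proposition is a slight variant of the one in Section 2.1 of Shalizi et al. (2002).

**Proposition 1.** *If $G$ does not branch, every process that realizes $G$ has the law of $Y$.*

*Proof.* Without branching, $P_i(aw)=p_i(a)P_j(w)$ for every edge $(i,a,j)$ and word $w$. Suppose that $w$ has conditional probability $P_{R_0}(w)$ given $X_{<0}$. Then $aw$ has conditional probability
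$$\mathrm E\big[1\{X_0=a\}P_{R_1}(w)\mid X_{<0}\big]=P_{R_0}(aw).$$
Induct on the length of the word, and average over $R_0\sim\pi$. $\Box$

**Proposition 2.** *If $G$ branches, then $h(Y)>h_G$.*

*Proof.* In the run, the Markov property and the chain rule give
$$m\,h(Y)=H(Y_0^{m-1}\mid Y_{<0})\ge H(Y_0^{m-1}\mid R_0)\ge m\,h_G+I(R_1;Y_1^{m-1}\mid R_0,Y_0).$$
Branching makes the last term positive for some $m$. $\Box$

So a branching machine is never realized by its own output, and it is not obvious that anything realizes it.

## 3. Realizing a Machine

A *system* is an invertible ergodic measure-preserving transformation of a non-atomic standard probability space. A *generator* is a process obtained by observing a finite-valued function along orbits, such that the whole process determines the point almost surely. Two generators of one system are invertible stationary recodings of each other.

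### 3.1 The Theorems

**Theorem 1.** *Let $G$ be a branching machine of period $d$. A system has a generator realizing $G$ if and only if its entropy is $h_G$ and it has the cyclic permutation of $d$ points as a factor.*

The second condition is empty when $d=1$. If transitions are not prescribed, we can allow infinitely many morphs.

**Theorem 2.** *Let $\nu$ be a Borel probability measure on the simplex of distributions on $\mathcal A$, and suppose that $\nu$ is not a point mass. A system has a generator whose morph has law $\nu$ if and only if its entropy is $\int H\,d\nu$.*

Point masses must be excluded, since a constant morph makes the process IID. Necessity is immediate in both theorems: $h(X)=\mathrm E\,H(M_0)$, and the cyclic class of $R_t$ advances by one at each step. Sufficiency is proved in Section 4. We first draw three consequences.

**Corollary 1.** *Every system of entropy $h<\log k$ has a generator on $k$ symbols with exactly two precausal states. Their probabilities may be any two positive numbers with sum one.*

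*Proof.* There are two distinct distributions on $\mathcal A$ of entropy $h$. Let $\nu$ be supported on them. $\Box$

For a probability vector $\mathbf p$ with $m\ge2$ entries, all positive, a *$\mathbf p$-endomorphism* is an $m$-to-one measure-preserving map of entropy $H(\mathbf p)$ whose preimages have conditional probabilities $\mathbf p$ (Jong, 2003).

**Corollary 2.** *Every system of entropy $H(\mathbf p)$ is the natural extension of a $\mathbf p$-endomorphism.*

*Proof.* Insert a zero into $\mathbf p$ in two different places, and let $\nu$ be supported on the two resulting vectors. Apply Theorem 2 to the inverse of the system. The map on histories that deletes the latest symbol is the required endomorphism. $\Box$

Recording longer stretches of symbols and morphs does not remove the freedom, unless it produces determinism.

**Corollary 3.** *Let $X$ be ergodic with finitely many precausal states, and let $L\ge1$. Suppose that $M_L$ is not almost surely a function of $(M_t,X_t)_{0\le t<L}$. Let $d$ be the period of the transition graph of*
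$$R_t=(M_{t-L+1},X_{t-L+1},\dots,M_{t-1},X_{t-1},M_t).$$
*Then every system of entropy $h(X)$ with a cyclic factor of order $d$ has a generator with the same joint law of $(M_t,X_t)_{0\le t\le L}$ as $X$.*

*Proof.* The labeled transition probabilities of $R$ define a machine $G$, irreducible by ergodicity, with $h_G=h(X)$. Some state has two successors on one symbol with different morphs, so $G$ branches. In any realization, the last coordinate of the state is the true morph, and the edges shift the coordinates. The state is therefore the same list of morphs and symbols as it is for $X$. This fixes the law of $(M_0,X_0,\dots,M_L)$, and $X_L$ has conditional law $M_L$. $\Box$

### 3.2 Example: The Even Process and a Relative

The even process, the running example of Shalizi et al., has morphs $(\frac12,\frac12)$ and $(0,1)$, with probabilities $\frac23$ and $\frac13$. By Theorem 2, every system of entropy $\frac23\log2$ has a binary generator with these morphs and probabilities. By Proposition 1, only the even process has its transition probabilities as well.

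Now consider the following deterministic machine.

| State | On 0 | On 1 |
|---|---|---|
| $A$ | to $A$, probability $1/2$ | to $B$, probability $1/2$ |
| $B$ | to $C$, probability $1/2$ | to $A$, probability $1/2$ |
| $C$ | to $A$, probability $1$ | never |

The word $00$ always leads to $A$, so the state is a function of the past. The output has three causal states, with probabilities $\frac47,\frac27,\frac17$, and entropy rate $\frac67\log2$. Its precausal states are $A\cup B$ and $C$.

Both $A$ and $B$ can emit $1^{L-1}0$, with a fair morph at each step. One of these paths ends in $A$ and the other in $C$. Hence Corollary 3 applies for every $L$, and the loop at $A$ gives $d=1$. For any $L$, every system of entropy $\frac67\log2$ can thus be recoded to agree exactly with this process in the joint statistics of $L+1$ successive symbols and morphs.

Take the system to be a Bernoulli shift times an irrational rotation. The recoded process has two precausal states, but each of its causal states has probability zero. Indeed, if one causal state had positive probability, so would its successors. By ergodicity the process would then be the output of a countable irreducible positive recurrent chain, and all its eigenvalues would be roots of unity.

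### 3.3 Outline of the Construction

We couple the system to processes that have the prescribed statistics, allowing both states and symbols to use outside randomness. We then show that, in the sense of Baire category, most such couplings are isomorphisms. To do so we perturb an arbitrary coupling by three procedures.

**I. Simplify.** Replace the coupling by a nearby ergodic one with finitely many states.

**II. Encode.** Encode each long block of the system as a *body* and a short *tail*. The bodies are distinct, and their states can be computed from their earlier symbols by one of a short list of rules. The symbols in the tail are random, but their morphs are chosen by a rule that identifies the block. Branching is what allows this choice to carry information.

**III. Repair.** Alter a small fraction of the symbols and states so that the prescribed statistics hold exactly.

The tails make the encoding an error-correcting code. The fraction of errors it tolerates stays fixed while the fraction introduced by Procedure III tends to zero. The system can therefore still be decoded after the repair.

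## 4. Reliability of the Construction

### 4.1 Calibrated Joinings

We prove both theorems together.

- *Case 1* is Theorem 1. Let $\Sigma_\varphi$, $\varphi\in\mathbb Z/d$, be the cyclic classes of $G$, and put $h=h_G$.
- *Case 2* is Theorem 2. Let $\Sigma$ be the compact support of $\nu$, and put $p_i=i$, $d=1$, $\Sigma_0=\Sigma$ and $h=\int H\,d\nu$. The *run* is the IID sequence $(R_t,Y_t)$ in which $R_t\sim\nu$ and $Y_t$ has conditional law $R_t$.

In both cases
$$\kappa:=h(Y)-h>0,$$
by Proposition 2 or by strict concavity of $H$. Let $\mathcal E=\Sigma\times\mathcal A$. Its metric $\rho$ is discrete in Case 1, and is $\max(\frac12\|i-i'\|,1\{a\ne a'\})$ in Case 2.

Fix a system satisfying the hypotheses. By Krieger's theorem it has a generator $U$, with law $\mu$, on a finite alphabet $\mathcal B$. Refining $U$, we may assume that the cyclic factor is given by a function $\Phi_t\in\mathbb Z/d$ of $U_t$, with $\Phi_{t+1}=\Phi_t+1$.

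A *joining* is a stationary law for $(U,Z)$, where $U\sim\mu$ and $Z_t=(R_t,X_t)\in\mathcal E$. It need not be ergodic. Joinings carry the weak topology. The *table* of a joining is the law of $(\Phi_0,R_0,X_0,R_1)$ in Case 1, and of $(R_0,X_0)$ in Case 2.

A joining is *calibrated* if $\mathrm P(X_0\in\cdot\mid Z_{<0},R_0)=p_{R_0}$. Equivalently,
$$\mathrm E\big[f(Z_{<0},R_0)\,(1\{X_0=a\}-p_{R_0}(a))\big]=0\tag{1}$$
for every $a$ and every continuous $f$ of finitely many coordinates.

In the *free joining* $\lambda_0$, the conditional law of $Z$ given $U$ is that of the run conditioned on $R_0\in\Sigma_{\Phi_0}$. Let $\theta$ be its table, and let $\mathcal K$ be the set of calibrated joinings with table $\theta$. By (1), $\mathcal K$ is compact, metrizable and convex. It contains $\lambda_0$. Throughout $\mathcal K$,
$$h(X)\ge H(X_0\mid Z_{<0},R_0)=h.\tag{2}$$

For $\gamma>0$, let $\mathcal O_\gamma$ consist of the members of $\mathcal K$ for which there are functions $f_1,f_2$ of finitely many coordinates with
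$$\mathrm E\,\rho(Z_0,f_1(U))<\gamma,\qquad \mathrm P(U_0\ne f_2(X))<\gamma.$$
This set is open in $\mathcal K$.

**Proposition 3.** *Each $\mathcal O_\gamma$ is dense in $\mathcal K$.*

*Proof of Theorems 1 and 2 from Proposition 3.* By Baire's theorem some joining lies in every $\mathcal O_{1/m}$. Under it, $Z$ is a function of $U$ and $U$ is a function of $X$. Thus $X$ is a generator and $h(X)=h$. For every $m$, (2) gives
$$mh=H(X_0^{m-1}\mid X_{<0})\ge H(X_0^{m-1}\mid X_{<0},R_0)\ge\sum_{t=0}^{m-1}H(X_t\mid Z_{<t},R_t)=mh.$$
So $R_0$ and $X_0X_1\dots$ are conditionally independent given $X_{<0}$. Since $R_0$ is a function of $X$, every bounded measurable $f$ satisfies
$$f(R_0)=\mathrm E[f(R_0)\mid X]=\mathrm E[f(R_0)\mid X_{<0}].$$
Hence $R_0=\eta(X_{<0})$ for some $\eta$. Calibration now reads $M_0=p_{R_0}$, and the table is $\theta$. $\Box$

The rest of this section proves Proposition 3.

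### 4.2 Simplifying and Repairing

The next two lemmas are Procedures I and III.

**Lemma 1.** *Let $\lambda\in\mathcal K$ and $\xi>0$. Every neighborhood of $\lambda$ in the space of joinings contains an ergodic joining $\lambda'$ under which $Z_0$ takes finitely many values and*
$$H_{\lambda'}(X_0\mid Z_{<0},R_0)\ge h-\xi,\qquad h_{\lambda'}(X)\ge h_\lambda(X)-\xi.$$

*Proof.* In Case 2, first round each $R_t$ to a fine finite net in $\Sigma$. This leaves $X$ unchanged and cannot decrease $H(X_0\mid Z_{<0},R_0)$. So it suffices to approximate a finite-valued joining, still called $\lambda$, by ergodic ones along which both entropies converge.

Cut $\mathbb Z$ into intervals by a stationary renewal process, independent of $U$, whose gaps are $m$ or $m+1$ with equal probability. Given $U$ and the cuts, fill the intervals independently. On each interval use the conditional law of $Z$ there, given all of $U$, under $\lambda$. Call the resulting joining $\lambda_m$.

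It is a factor of the product of $U$ with a mixing process, so it is ergodic. A fixed window lies inside one interval with probability tending to one, so $\lambda_m\to\lambda$. Conditioning on the cuts gives
$$h_{\lambda_m}(Z\mid U)\ge\frac{H_\lambda(Z_1^m\mid U)+H_\lambda(Z_1^{m+1}\mid U)}{2m+1}\ge h_\lambda(Z\mid U).$$
Hence $h_{\lambda_m}(U,Z)\ge h_\lambda(U,Z)$. Now
$$h(U,Z)=h(X)+h(U,R\mid X)=H(X_0\mid Z_{<0},R_0)+H(R_0\mid Z_{<0})+h(U\mid Z).$$
Every summand is upper semicontinuous, and the sums along $\lambda_m$ are at least their value at $\lambda$. Therefore every summand converges to its value at $\lambda$. $\Box$

**Lemma 2.** *Consider a sequence of joinings whose tables converge to $\theta$, and along which*
$$\varepsilon:=\mathrm E\big\|\mathrm P(X_0\in\cdot\mid\Phi_0,Z_{<0},R_0)-p_{R_0}\big\|\to0.\tag{3}$$
*They extend to stationary processes $(U,Z,Z')$ such that the law of $(U,Z')$ is in $\mathcal K$ and $\mathrm E\,\rho(Z_0,Z_0')\to0$.*

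*Proof.* Put $\Pi_t=\mathrm P(X_t\in\cdot\mid\Phi_t,Z_{<t},R_t)$. All random choices below use fresh randomness, independent of $(U,Z)$. Let $\mathcal F_t$ be generated by $\Phi_t,Z_{<t},R_t$ and the randomness used before $X_t'$ is drawn.

To *resample $X_t$ towards $p$*, take a maximal coupling of $\Pi_t$ and $p$, and draw its second coordinate $X_t'$ given that its first is $X_t$. If $p$ is $\mathcal F_t$-measurable, then
$$\mathrm P(X_t'\in\cdot\mid\mathcal F_t)=p,\qquad \mathrm P(X_t'\ne X_t\mid\mathcal F_t)=\tfrac12\|\Pi_t-p\|.$$

*Case 2.* The law of $R_0$ tends to $\nu$, so it can be coupled to $R_0'\sim\nu$ with $\mathrm E\|R_0-R_0'\|\to0$. Draw each $R_t'$ from $R_t$ by this coupling, and resample $X_t$ towards $R_t'$. The result is stationary and calibrated, has table $\theta$, and satisfies the distance bound.

*Case 1.* Start with a fixed state $R_0'$ of $\Sigma_{\Phi_0}$, and continue as follows.

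- If $R_t'\ne R_t$, draw $(X_t',R_{t+1}')$ by one step of $G$ from $R_t'$.
- If $R_t'=R_t$, resample $X_t$ towards $p_{R_t}$. If $X_t'=X_t$ and $(R_t,X_t,R_{t+1})$ is an edge, put $R_{t+1}'=R_{t+1}$. Otherwise follow a fixed edge out of $R_t'$ labeled $X_t'$.

Then $Z'$ follows edges, $R_t'\in\Sigma_{\Phi_t}$, and $X_t'$ has conditional law $p_{R_t'}$ given $\mathcal F_t$.

Let $\varepsilon'$ be the mass that the given table puts outside the support of $\theta$, so $\varepsilon'\to0$. At any time, the probability that $R'$ and $R$ agree and then separate is at most $\varepsilon+\varepsilon'$.

Choose $b$ and $\alpha>0$ so that $G$ passes in $b$ steps from any state of $\Sigma_\varphi$ to any state of $\Sigma_{\varphi+b}$ with probability at least $\alpha$. Condition on $(U,Z)$ and on the construction up to $R_t'$. Suppose that $R_t'\ne R_t$ and $R_{t+b}\in\Sigma_{\Phi_{t+b}}$. Until it meets $R$, the process $R'$ coincides with a freely running copy of $G$. That copy is at $R_{t+b}$ at time $t+b$ with probability at least $\alpha$. So $R'$ meets $R$ by then with probability at least $\alpha$.

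Writing $e_t=\mathrm P(R_t'\ne R_t)$, we obtain
$$e_{t+b}\le(1-\alpha)e_t+\varepsilon'+b(\varepsilon+\varepsilon').$$
Thus $\limsup_t\mathrm P(Z_t'\ne Z_t)\le\varepsilon+(b+1)(\varepsilon+\varepsilon')/\alpha$.

Define $Z'$ arbitrarily at negative times, and take a weak limit of the Cesàro averages of the shifted laws. This gives a stationary process $(U,Z,Z'')$. The joining $(U,Z'')$ is calibrated, since (1) holds for $Z'$ at all large times. Its table $\theta''$ is carried by the support of $\theta$. Along the given sequence $\mathrm P(Z_0''\ne Z_0)\to0$, so $\theta''\to\theta$.

It remains to correct the table. Let $\omega\to0$ so slowly that
$$\theta^*=\frac{\theta-(1-\omega)\theta''}{\omega}$$
is positive on the support of $\theta$. Under both $\theta$ and $\theta''$, the variables $R_0$ and $R_1$ have the same law, and $X_0$ has law $p_{R_0}$ given $R_0$. These conditions are linear, so they hold under $\theta^*$. Hence $\theta^*$ is the table of the free joining $\lambda^*$ of a machine with the same edges and morphs as $G$.

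Toss a single coin. With probability $1-\omega$ let the final process be $Z''$, and otherwise draw it from $\lambda^*$ given $U$. The resulting joining is calibrated by (1) and has table $\theta$. The distance from $Z$ has grown by at most $\omega$. $\Box$

### 4.3 The Bodies

A *tree of depth $N$* is a map $r$ from words over $\mathcal A$ of length less than $N$ to $\Sigma$. A word $z=((i_1,x_1),\dots,(i_N,x_N))$ *follows* $r$ if $i_t=r(x_1^{t-1})$ for all $t$. We call $x=x_1^N$ the symbol part of $z$.

**Lemma 3.** *Fix $\tau,\xi\in(0,1)$, and put $\ell=\lfloor\tau N\rfloor$ and $n=N+\ell$. Let $\lambda'$ be an ergodic finite-valued joining under which*
$$g:=H(X_0\mid Z_{<0},R_0)\ge h-\xi,\qquad h(X)>(1+\tau)h+2\xi.$$
*Let $\Gamma_N\subset\mathcal B^n\times\mathcal E^N$ contain $(U_1^n,Z_1^N)$ with probability tending to one. For all large $N$ there are a set $W\subset\mathcal B^n$, trees $r_1,\dots,r_K$ of depth $N$, and words $z(u)$ for $u\in W$, such that:*

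1. *$\mu(W)>1-\xi$ and $K\le e^{\ell h+8\xi N}$;*
2. *$(u,z(u))\in\Gamma_N$, and $z(u)$ follows some tree $r_{j(u)}$;*
3. *the symbol parts $x(u)$ are distinct.*

*Proof.* We write $\lambda'(\cdot)$ and $\mu(\cdot)$ for probabilities of words. Put $h_J=h(U,Z)$ and
$$q_t(z)=\prod_{m=1}^t\lambda'\big(R_m=i_m\mid Z_1^{m-1}=z_1^{m-1}\big).$$
Note that $H(R_0\mid Z_{<0})=h(Z)-g\le h_J-g$. By the equipartition facts in the appendix, we may shrink $\Gamma_N$ so that its members satisfy, for all $0\le t<N$,
$$\mu(u)\ge e^{-nh-\xi N},\qquad\lambda'(x)\le e^{-Nh(X)+\xi N},\tag{4}$$
$$\lambda'(u_1^N,z)\le e^{-Nh_J+\xi N},\qquad\lambda'(u_{t+1}^N,z_{t+1}^N)\ge e^{-(N-t)h_J-\xi N},\qquad\mu(u_{t+1}^N)\le e^{-(N-t)h+\xi N},\tag{5}$$
$$q_{t+1}(z)\ge e^{-t(h_J-g)-\xi N},\qquad\lambda'(z)/q_N(z)\le e^{-Ng+\xi N}.\tag{6}$$

We enlarge $W$ in rounds, adding one tree in each round. Suppose that so far $\mu(W)\le1-\xi$. Let $\Gamma'$ consist of the pairs in $\Gamma_N$ whose $u$ and $x$ are both unused. By (4), $|W|\le e^{nh+\xi N}$, so the used words $x$ have total probability at most $e^{nh-Nh(X)+2\xi N}$. This tends to zero. Hence $\lambda'(\Gamma')\ge\xi/2$ for large $N$, uniformly over the rounds.

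Draw a tree $r$ from the root down. At the node $x_1^t$, pair these symbols with the labels of the node's ancestors to form $z_1^t$. Draw the label of the node from $\lambda'(R_{t+1}\in\cdot\mid Z_1^t=z_1^t)$, using fresh randomness. If the condition has probability zero, use any label.

A word $z$ follows $r$ with probability $q_N(z)$. Let $t$ be the length of the longest common prefix of $z$ and $z'$, capped at $N-1$. Either the two words cannot follow the same tree, or they prescribe the same labels at $t+1$ shared nodes and then enter disjoint subtrees. In both cases
$$\mathrm P(z'\text{ follows }r\mid z\text{ follows }r)\le q_N(z')/q_{t+1}(z).\tag{7}$$

For $(u,z)\in\Gamma'$ define random weights
$$w(u,z)=1\{z\text{ follows }r\}\,\frac{\lambda'(u,z)}{q_N(z)},\qquad w(u)=\sum_zw(u,z).$$
The expected total weight is $\lambda'(\Gamma')\ge\xi/2$. Put $\zeta=e^{-Nh+6\xi N}$. By (6), $\sum_uw(u,z)\le\zeta$ for every $z$. We show that most of the weight also has $w(u)\le\zeta$.

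By (5), every $(u,z')\in\Gamma_N$ satisfies
$$\lambda'(u,z')\le e^{-th_J+2\xi N}\,\lambda'\big(u_{t+1}^N,(z')_{t+1}^N\big).$$
For fixed $u$, the sum of $\lambda'(u,z')$ over such $z'$ with a given prefix of length $t$ is therefore at most $e^{-th_J-(N-t)h+3\xi N}$. With (6) and (7), this gives, for $(u,z)\in\Gamma'$,
$$\mathrm E[w(u)\mid z\text{ follows }r]\le\sum_{t=0}^{N-1}e^{-tg-(N-t)h+4\xi N}\le Ne^{-Nh+5\xi N}.$$
Multiplying by $\lambda'(u,z)$ and summing, we get $\mathrm E\sum_uw(u)^2\le Ne^{-Nh+5\xi N}$. So the words $u$ with $w(u)>\zeta$ carry expected weight at most $Ne^{-\xi N}$, which is below $\xi/4$ for large $N$.

Consequently some tree $r$ retains weight at least $\xi/4$ after these words are discarded. The remaining pairs of positive weight form a bipartite graph in which every vertex carries weight at most $\zeta$. The endpoints of a maximal matching meet every edge, so the matching has at least $\xi/(8\zeta)$ edges. Add its pairs $(u,z(u))$ to the code, and add $r$ to the list. Distinct words following one tree have distinct symbol parts, so property 3 persists.

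We reach $\mu(W)>1-\xi$ after at most $(8\zeta/\xi)e^{nh+\xi N}$ rounds. For large $N$ this is at most $e^{\ell h+8\xi N}$. $\Box$

### 4.4 The Tails

To *play* a tree $s$ of depth $\ell$ is to generate a word that follows it, drawing each symbol from the morph of the current label. The symbol part $y$ then has probability
$$Q_s(y)=\prod_{t=1}^{\ell}p_{s(y_1^{t-1})}(y_t).$$
Define
$$\mathcal D(s)=\big\{y\in\mathcal A^\ell:\ Q_s(y)>e^{\kappa\ell/2}\,\mathrm P(Y_1^\ell=y)\big\}.$$

A *random tail tree of phase $\varphi$* is drawn using the run. Its root label has the law of $R_0$ given $R_0\in\Sigma_\varphi$. Below a node labeled $i$, the child along $a$ independently receives a label with the law of $R_1$ given $R_0=i$ and $Y_0=a$. If $p_i(a)=0$, any label will do. Drawing such a tree and then playing it produces $\ell$ steps of the run conditioned to start in $\Sigma_\varphi$.

**Lemma 4.** *For a random tail tree $s$, each fixed $y\in\mathcal A^\ell$ lies in $\mathcal D(s)$ with probability at most $d\,e^{-\kappa\ell/2}$. The symbol word obtained by playing $s$ lies in $\mathcal D(s)$ with probability tending to one as $\ell\to\infty$.*

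*Proof.* Each phase has probability $1/d$, so $\mathrm E\,Q_s(y)\le d\,\mathrm P(Y_1^\ell=y)$. Markov's inequality gives the first claim. Along the run, $-\ell^{-1}\sum_{t=1}^\ell\log p_{R_t}(Y_t)\to h$ by the ergodic theorem. The probability of the observed output word decays at rate $h+\kappa$ by the Shannon–McMillan–Breiman theorem. Together these give the second claim. $\Box$

### 4.5 Assembling the Code

Entropy rate is affine and $h_{\lambda_0}(X)=h+\kappa$. By (2), mixing any member of $\mathcal K$ with a little of $\lambda_0$ makes $h(X)>h$. To prove Proposition 3, it therefore suffices to approximate a fixed $\lambda\in\mathcal K$ with
$$\sigma:=h_\lambda(X)-h>0.$$

Choose $\tau\in(0,1)$, as small as we please, with $\tau\log k<\sigma/4$. Then choose $c\in(0,\frac14)$ with
$$\psi:=H_2(2c)+2c\log k<\min(\sigma/4,\ \tau\kappa/5),\tag{8}$$
where $H_2$ is the binary entropy function. A Hamming ball of radius $2cN$ in $\mathcal A^N$, or in $\mathcal A^\ell$, has at most $e^{\psi N}$ elements.

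The constants $\tau$ and $c$ now stay fixed, and $\xi$ tends to zero along a sequence. For each $\xi$ we take $\lambda'$ from Lemma 1, with $\lambda'\to\lambda$, and then take $N\ge1/\xi$ sufficiently large. The notation $o(1)$ refers to this limit. Since $h\le\log k$, the hypotheses of Lemma 3 on $\lambda'$ hold for small $\xi$.

Call $x\in\mathcal A^N$ *nearly periodic* if, for some $1\le m<\ell$, we have $x_t\ne x_{t+m}$ for at most $2cN$ indices $t\le N-m$. There are at most $\ell k^\ell e^{\psi N}\le\ell e^{\sigma N/2}$ such words. Since $h_{\lambda'}(X)>\sigma/2$, their total probability tends to zero as $N\to\infty$.

Let $\Gamma_N$ consist of the pairs $(u,z)$ such that $x$ is not nearly periodic and the empirical measure of $(u_1^N,z)$ is within $\xi$ of $\lambda'$. Here the empirical measure of a word is the stationary law of its periodic repetition, and we use fixed metrics for the weak topologies. By the ergodic theorem, Lemma 3 applies. It supplies $W$, the words $z(u)$ and the trees $r_j$.

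For each $u\in W$, independently draw a random tail tree $s_u$, with the phase given by the letter $u_{N+1}$.

Take a Rokhlin tower for $U$ of height $n$ and measure greater than $1-\xi$, whose base is independent of $U_1^n$. Suppose the orbit is in the base at time $t$ and $u=U_{t+1}^{t+n}$ lies in $W$. We then call the integer interval $(t,t+n]$ a *block named $u$*. Blocks are disjoint, and time $0$ lies in one with probability at least $1-2\xi$.

Procedure II defines $\tilde Z=(\tilde R,\tilde X)$ as follows.

- On the first $N$ places of a block named $u$, its body, write $z(u)$.
- On the last $\ell$ places, its tail, play $s_u$ with fresh randomness.
- Outside the blocks, write a fixed element of $\mathcal E$.

### 4.6 Analysis of Decoding Errors

For $t\in\mathbb Z$ and $u\in W$, say that $(t,u)$ is *$c$-signaled* in a sequence $x$ if it passes two tests:

1. $x_{t+1}^{t+N}$ is within Hamming distance $cN$ of $x(u)$;
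2. $x_{t+N+1}^{t+n}$ is within Hamming distance $cN$ of a word in $\mathcal D(s_u)$.

The pair is *true* if $(t,t+n]$ is a block named $u$. Let $\mathsf{Good}$ be the event that all of the following hold:

- Time $0$ lies in a block, named $u$ say.
- The tail of this block has symbol part in $\mathcal D(s_u)$, and its empirical table is within $\xi$ of $\theta$.
- Every pair $(t,u')$ with $-n\le t<0$ that is $2c$-signaled in $\tilde X$ is true.

**Lemma 5.** *Averaged over the tail trees, $\mathrm P(\mathsf{Good})=1-o(1)$.*

*Proof.* The first two conditions follow from the choice of tower, Lemma 4, and the ergodic theorem for the run.

For the third, condition on $U$, fix $t$, and apply both tests with radius $2cN$. By Lemma 4, a word independent of $s_u$ passes the second test for $u$ with probability at most
$$\beta=d\,e^{\psi N-\kappa\ell/2}.$$
The window $(t,t+n]$ meets at most two blocks.

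Suppose first that $u$ names neither of them. Then $s_u$ is independent of the contents of the window. Since the words $x(u)$ are distinct, at most $e^{\psi N}$ names pass the first test. These names together contribute probability at most $e^{\psi N}\beta$.

Suppose next that $u$ names one of the two blocks. If the last $\ell$ places of the window meet no tail of a block named $u$, their contents are independent of $s_u$. Such a name contributes at most $\beta$.

Otherwise there is a block $(t',t'+n]$ named $u$ with $|t-t'|<\ell$. If $t=t'$, the pair is true. If $t\ne t'$, the first test compares $x(u)$ with its own shift by $|t-t'|$. It fails, because $x(u)$ is not nearly periodic.

Summing over $t$, the third condition fails with probability at most $n(e^{\psi N}+2)\beta$. This tends to zero by (8). $\Box$

Fix tail trees for which $\mathrm P(\mathsf{Good})=1-o(1)$. Then $(U,\tilde Z)$ is a finite-valued joining with three properties.

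(a) Its table tends to $\theta$. All bodies, and all but a fraction $o(1)$ of tails, have empirical tables within $o(1)$ of $\theta$. Gaps and boundaries have frequency $o(1)$.

(b) For every continuous $f$ of finitely many coordinates,
$$\Big|\mathrm Ef(U,\tilde Z)-\int f\,d\lambda\Big|\le2\tau\sup|f|+o(1).$$
Indeed, the bodies have empirical measures tending to $\lambda$, and they fill a fraction at least $1-\tau-o(1)$ of the time.

(c) There is a function $f_1$ of finitely many coordinates with $\mathrm E\,\rho(\tilde Z_0,f_1(U))\le\tau+o(1)$. Indeed, outside the tails $\tilde Z$ is a measurable function of $U$.

### 4.7 Convergence of the Conditional Probabilities

To use Lemma 2 we must show that the whole past predicts $\tilde X_0$ hardly better than the label $\tilde R_0$ does. The point is that the fresh randomness in the tails has the same entropy, to first order, as our bound on the cost of naming the body trees.

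**Lemma 6.** *The joinings $(U,\tilde Z)$ satisfy (3).*

*Proof.* Let $J_t=j(u)$ if $t$ is the first place of a block named $u$, and let $J_t=0$ otherwise. Put $\Xi=(\Phi,J,\tilde X)$, and let $\mathcal G$ be generated by $\Phi_0$, $J_{\le0}$ and $\tilde X_{<0}$.

Both $\tilde R_0$ and $\tilde Z_{<0}$ are $\mathcal G$-measurable. To see this, note that $J$ locates the blocks. Within a body, the labels are read from the tree that $J$ names. Within a tail, the completed body $x(u)$ identifies $u$, and the labels are read from $s_u$.

The chain rule and the bound on $K$ give
$$h(\Xi)\le H(J_0)+H(\tilde X_0\mid\mathcal G),\qquad H(J_0)\le H_2(1/n)+\frac{\log K}{n}\le\frac{\ell h}{n}+o(1).$$
On the other hand, $h(\Xi)=h+h(\Xi\mid U)-h(U\mid\Xi)$. Since $\Xi$ determines the blocks and the values of $U$ on them, $h(U\mid\Xi)\le2\xi\log|\mathcal B|$. Given $U$, only the playing of the tails is random. Their empirical tables give
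$$h(\Xi\mid U)=\mathrm E\big[H(p_{\tilde R_0})\,1\{0\text{ is in a tail}\}\big]=\frac{\ell h}{n}+o(1).$$
The two terms $\ell h/n$ cancel, leaving
$$H(\tilde X_0\mid\mathcal G)\ge h-o(1).\tag{9}$$

Let $\Pi=\mathrm P(\tilde X_0\in\cdot\mid\mathcal G)$. For $\delta\in(0,1)$ put $p_i^\delta(a)=(1-\delta)p_i(a)+\delta/k$. The function $-\log p_i^\delta(a)$ is continuous on $\mathcal E$, and its mean under $\theta$ is at most $h-\log(1-\delta)$. By (a) and (9), the expected relative entropy satisfies
$$\mathrm E\,\mathrm{KL}\big(\Pi\,\big\|\,p^\delta_{\tilde R_0}\big)=\mathrm E\big[-\log p^\delta_{\tilde R_0}(\tilde X_0)\big]-H(\tilde X_0\mid\mathcal G)\le-\log(1-\delta)+o(1).$$
Pinsker's inequality gives
$$\limsup\mathrm E\|\Pi-p_{\tilde R_0}\|\le\sqrt{-2\log(1-\delta)}+2\delta.$$
Let $\delta\to0$. Finally, conditioning on $(\Phi_0,\tilde Z_{<0},\tilde R_0)$ in place of $\mathcal G$ cannot increase the expected distance, by Jensen's inequality. $\Box$

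*Proof of Proposition 3.* By (a) and Lemma 6, Lemma 2 applies. It gives $Z'=(R',X')$ such that the law of $(U,Z')$ is in $\mathcal K$ and $\mathrm E\,\rho(\tilde Z_0,Z_0')=o(1)$.

Define $f_2(x)=u_{-t}$ if $(t,u)$ is the only $c$-signaled pair in $x$ with $-n\le t<0$. Otherwise let $f_2(x)$ be a fixed letter. This function depends only on the coordinates in $(-n,n)$.

Suppose that $\mathsf{Good}$ holds, and that $X'$ and $\tilde X$ differ in at most $cN$ of those coordinates. The true pair is then $c$-signaled in $X'$. Any pair in this range that is $c$-signaled in $X'$ is $2c$-signaled in $\tilde X$, and so is true. Hence $f_2(X')=U_0$. By Markov's inequality and $n\le2N$,
$$\mathrm P(f_2(X')\ne U_0)\le1-\mathrm P(\mathsf{Good})+\frac4c\,\mathrm P(X_0'\ne\tilde X_0)=o(1),$$
because $c$ is fixed.

Properties (b) and (c) pass from $\tilde Z$ to $Z'$. Choosing first $\tau$ and then $\xi$ small, we place the law of $(U,Z')$ in $\mathcal O_\gamma$ and in any prescribed neighborhood of $\lambda$. $\Box$

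This completes the proof of Theorems 1 and 2.

## 5. Comparison with Earlier Results

### 5.1 Processes with Finitely Many Morphs

The closest work on our question is that of Krieger and Weiss (2010). Among their examples are $g$-functions, that is, morphs viewed as functions of the history, which take finitely many values and yet produce infinitely many distributions over futures. Travers and Crutchfield (2025, Section II C of the arXiv version) interpret these examples for $\epsilon$-machines. They point out that finitely many one-step classes can split into a continuum of causal states. So the existence of such splitting is known.

Theorem 1 determines which dynamics can occur, and does so for each prescribed branching machine. The examples of Krieger and Weiss have regularity and uniqueness properties that we do not claim, since our $\eta$ is only measurable.

The convergence analysis of Shalizi et al. (2002) assumes finitely many causal states. The identifiability results of Wieczyński (2026) also concern finite-state machines. Our theorems are compatible with these and show how much rests on such assumptions. In the example of Section 3.2, the exact joint law of finitely many symbols and true morphs leaves every isomorphism invariant open except entropy.

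### 5.2 Generator and Factor Theorems

Krieger (1970) proved that finite entropy gives a finite generator. Grillenberger and Krengel (1976) prescribed the joint law of finitely many consecutive symbols of a generator, under a strict entropy inequality. Kieffer (1980) and Alpern and Prasad (1989) treat related problems of coding to given marginals.

These results prescribe unconditional laws. Ours prescribe laws conditional on the infinite past, which forces equality of entropies. Theorem 2 contains the generator theorem with a prescribed one-symbol marginal $p$, for $H(p)>h$. To see this, give $p$ mass $h/H(p)$ under $\nu$, and spread the remaining mass over the vertices of the simplex in proportion to $p$.

For a point mass $\nu$, Sinai (1964) showed that the desired process always exists as a factor, and Ornstein (1970) showed that it exists as a generator for Bernoulli systems. Theorem 2 shows that the Bernoulli restriction disappears as soon as $\nu$ is perturbed away from a point mass.

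Kalikow (2012) imposes a different condition on the morph, namely uniform convergence of predictions from finite pasts, on an infinite alphabet. He does not prescribe its values. Hoffman and Rudolph (2002) and Jong (2003) decide when a $\mathbf p$-endomorphism is a one-sided Bernoulli shift. Corollary 2 identifies the natural extensions of all the ergodic ones.

### 5.3 Techniques

The use of Baire category on joinings is due to Burton and Rothstein (1977); see also Burton, Keane and Serafin (2000). Usually both marginals of the joining are fixed. Here the second marginal ranges over all calibrated processes with a given table.

Drawing every label of a tree in advance is Kuhn's (1953) passage from behavioral to mixed strategies. Lemma 3 is related to tree coding of sources (Jelinek, 1969), and its matching step plays the part of the marriage lemma in Ornstein's proof. Lemma 2 adapts the sequential couplings of Ornstein theory. Lemma 4 is the usual likelihood-ratio argument of random channel coding.

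## 6. Conclusion

### 6.1 Future Directions

Our proof gives no control over how far back $\eta$ must look. CSSR works with finite suffixes, so it would be useful to know which systems realize a given machine with a state that is almost surely fixed by a finite suffix.

Theorem 2 allows infinitely many morphs but does not prescribe their transitions. Doing both would bring in obstructions beyond the period, since the transitions could themselves encode a rotation or another factor. We do not know the full list of obstructions.

### 6.2 Summary

Finitely many precausal states with deterministic transitions determine an ergodic process completely. With even one nondeterministic transition, they constrain a non-atomic system only through its entropy and one periodic factor. The determinism hypothesis behind CSSR's second stage is therefore sharp.

## Appendix: Entropy and Ergodic Theory

The facts below are standard; see Shields (1973, 1996) and Glasner (2003). All processes here are stationary and finite-valued.

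**Entropy rates.** The conditional entropy rate is
$$h(V\mid V')=H(V_0\mid V_{<0},V')=\inf_m\frac1mH(V_1^m\mid V').$$
It satisfies $h(V,V')=h(V')+h(V\mid V')$. Entropy rate is affine in the law. On a fixed alphabet, the entropy of one coordinate given any set of coordinates is an infimum of weakly continuous functions of the law, so it is upper semicontinuous. Pinsker's inequality states that $\|p-q\|^2\le2\,\mathrm{KL}(p\|q)$.

**Equipartition.** For ergodic $V$, the Shannon–McMillan–Breiman theorem gives $-m^{-1}\log\mathrm P(V_1^m)\to h(V)$ almost surely, in either direction of time. Hence, for fixed $\xi>0$ and with probability tending to one, every prefix and suffix of $V_1^N$ has probability within a factor $e^{\xi N}$ of $e^{-mh(V)}$, where $m$ is its length. This gives (4) and (5).

For ergodic $Z=(R,X)$, the $L^1$ convergence of conditional information gives
$$\mathrm E\big|\log\mathrm P(R_t\mid Z_1^{t-1})-\log\mathrm P(R_t\mid Z_{<t})\big|\to0.$$
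Summing over $t$ and applying the ergodic theorem, we get
$$\frac1N\max_{t\le N}\big|\log q_t(Z_1^N)+t\,H(R_0\mid Z_{<0})\big|\to0$$
in probability. With equipartition for $Z$, this gives (6).

**Generators and towers.** Every system of finite entropy has a finite generator (Krieger, 1970). Given a system, a finite partition, an integer $n$ and $\xi>0$, the strong Rokhlin lemma provides a set, independent of the partition, whose first $n$ images are disjoint and have total measure greater than $1-\xi$.
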